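# A short proof of stability for iterative regularization with data reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vega, Molinari, Rosasco and Villa proved that a primal-dual method which reuses the data through extra activation steps regularizes a linear inverse problem when it is stopped early. We give a short, self-contained proof of their theorem. After a change of dual variable, a noisy iteration is an exact iteration started from a translated multiplier. A single energy inequality then bounds both the Lagrangian gap and the feasibility gap. The bounds imply the original ones, constants included, and at the stopping time the residual is $O(\delta)$ rather than $O(\sqrt\delta)$, where $\delta$ is the noise level. The same inequality also handles the companion dual-primal method.

## 1 Introduction

A linear inverse problem asks for a solution of $Ax=b$ when only a perturbation $b^\delta$ of $b$ is known. The desired solution is usually singled out by minimizing a convex function. Iterative regularization runs an optimization method on the noisy problem and interrupts it before it fits the noise.

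Vega, Molinari, Rosasco and Villa [14] study a primal-dual method in which each proximal step is followed by an *activation*, such as a Landweber step or a projection onto some of the noisy equations. Their main result, [14, Theorem 4.1], bounds the Lagrangian gap and the feasibility gap of the averaged iterates. Its proof carries bilinear terms from one iteration to the next and sums them in two different ways, once for each gap. It then recovers the residuals from the leftover quadratic terms, and controls the noise by a discrete Bihari lemma.

We replace these steps by three observations.

1. If the running sum of the residuals is used as the dual variable, each iteration obeys an inequality with no bilinear terms. The hypothesis on the activations applies to it directly.
2. The noise only translates this variable by a fixed vector. The square root of the energy therefore grows by at most the length of that vector per iteration.
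3. The residual of the averaged iterate is, up to the noise, the displacement of the same variable divided by the number of iterations. Feasibility needs no second energy estimate.

The whole proof is in Sections 6.1 and 6.2. It uses the subgradient inequality, expansion of squares, the triangle inequality and Jensen's inequality.

**Related works.** The underlying algorithm is due to Chambolle and Pock [4], and activations were introduced for exact data in [2, 3]. Without activations, early stopping was analyzed in [10, 11]; see [12] for inexact proximal steps. The shortest analysis of the plain method that we know treats it as a proximal point iteration in a metric coupling the two variables [6, 7]. This is carried out for noisy data in [9, Theorem 3.1]. That result still needs a Bihari-type lemma, and covers neither activations nor the feasibility gap. Moreover, the hypothesis on the activations in [14] does not control the cross term of the coupled metric.

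Our ingredients have precedents. The elimination of the extrapolated variable is due to Malitsky [8] for the plain method. With activations it is recorded in the remark after [14, Lemma 9.1], although the stability proof there does not use it. Lemma 6.1, which we prove in full, is the classical estimate for a predictor-corrector, or linearized, multiplier step; see Chen and Teboulle [5], as well as [15] and [8, inequality (21)]. Accumulating errors in the norm rather than in its square is familiar from the inexact proximal point method [13]. A residual of order $1/N$ is proved in [8] without noise or activations, and bounds of the same shape as ours are obtained in [1] for a continuous-time dual flow. Our contribution is to combine these ideas so that the noise, the activations and both gaps are handled by one induction.

Sections 2 and 3 fix the notation and the algorithms. Section 4 states the bounds and derives those of [14] from them. Section 5 concludes, and Section 6 contains the proofs. All numbering and comments concerning [14] refer to its arXiv version of April 2022.

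## 2 Notation and background

We write $\langle\cdot\mid\cdot\rangle$ for the Euclidean inner product, and $\|\cdot\|$ for the Euclidean and operator norms. Let $\Sigma\in\mathbb R^{n\times n}$ and $\Gamma\in\mathbb R^{d\times d}$ be symmetric positive definite. Primal vectors $y\in\mathbb R^n$ and dual vectors $w\in\mathbb R^d$ are measured by

$$
|y|^2:=\langle \Sigma^{-1}y\mid y\rangle,\qquad |w|^2:=\langle \Gamma^{-1}w\mid w\rangle .
$$

Let $J\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Its proximity operator is $\operatorname{prox}^\Sigma_J=(\operatorname{Id}+\Sigma\,\partial J)^{-1}$. Thus $y=\operatorname{prox}^\Sigma_J(q)$ means that $\Sigma^{-1}(q-y)\in\partial J(y)$.

## 3 Main problem and algorithms

Given $A\in\mathbb R^{d\times n}$ and $b\in\mathbb R^d$, consider

$$
\min_{y\in\mathbb R^n} J(y)\quad\text{subject to}\quad Ay=b,
$$

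with Lagrangian $\mathcal L(y,w)=J(y)+\langle w\mid Ay-b\rangle$. Throughout, $z=(x,u)$ is an arbitrary fixed saddle point, that is, $Ax=b$ and $-A^*u\in\partial J(x)$. The Lagrangian gap

$$
D(y):=\mathcal L(y,u)-\mathcal L(x,w)=J(y)-J(x)+\langle u\mid Ay-b\rangle
$$

does not depend on $w$. It is convex, and it is nonnegative because $-A^*u\in\partial J(x)$.

The available datum satisfies $\|b^\delta-b\|\le\delta$ and need not lie in the range of $A$. Set

$$
r(y):=\Gamma(Ay-b),\qquad \xi:=\Gamma(b-b^\delta),\qquad \gamma:=\|\Gamma^{1/2}\|,\qquad \alpha:=1-\|\Gamma^{1/2}A\Sigma^{1/2}\|^2,
$$

so that $\Gamma(Ay-b^\delta)=r(y)+\xi$. Since $|\Gamma h|=\|\Gamma^{1/2}h\|$ for every $h\in\mathbb R^d$, we have

$$
|r(y)-r(y')|^2\le(1-\alpha)|y-y'|^2,\qquad |\xi|\le\gamma\delta,\qquad \|Ay-b\|^2\le\|\Gamma^{-1}\|\,|r(y)|^2. \tag{3.1}
$$

### 3.1 Primal-dual splittings with activations

Let $T_1,\dots,T_m$ be operators, and let $(\epsilon_k)$ be any sequence in $\{1,\dots,m\}$. For $k\ge0$, the primal-dual method of [14] is

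$$
\begin{aligned}
u^{k+1}&=u^k+\Gamma(A\bar p^k-b^\delta), & x^{k+1}&=\operatorname{prox}^\Sigma_J(p^k-\Sigma A^*u^{k+1}),\\
p^{k+1}&=T_{\epsilon_{k+1}}x^{k+1}, & \bar p^{k+1}&=p^{k+1}+x^{k+1}-p^k,
\end{aligned}\tag{PDA}
$$

started with $\bar p^0=p^0$. The dual-primal method is

$$
\begin{aligned}
x^{k+1}&=\operatorname{prox}^\Sigma_J(x^k-\Sigma A^*\bar v^k), & u^{k+1}&=v^k+\Gamma(Ax^{k+1}-b^\delta),\\
v^{k+1}&=T_{\epsilon_{k+1}}u^{k+1}, & \bar v^{k+1}&=v^{k+1}+u^{k+1}-v^k,
\end{aligned}\tag{DPA}
$$

started with $\bar v^0=v^0$.

**Assumption 3.1.** For (PDA), we have $\alpha\ge0$, and there is $e\ge0$ such that

$$
|p^k-x|^2\le|x^k-x|^2+e\delta^2\qquad(k\ge0). \tag{3.2}
$$

For (DPA), we have $\alpha>0$ and

$$
|v^k-u|\le|u^k-u|\qquad(k\ge0). \tag{3.3}
$$

**Remark 3.2 (The original hypotheses).** Theorem 4.1 of [14] assumes that $\alpha>0$ and that $|T_iy-\bar x|^2\le|y-\bar x|^2+e\delta^2$ for all $i$, all $y$ and all exact solutions $\bar x$. This gives (3.2) for $k\ge1$. We do not need its further assumptions that $\Sigma,\Gamma$ are diagonal and that the $T_i$ fix the noisy solutions.

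The point $x^0$ is not used by (PDA) and enters only the bounds. For $k=0$, (3.2) holds with the convention $x^0=p^0$, and also if $p^0=T_ix^0$. The proof in [14] uses this same inequality at its first step. Likewise, (3.3) holds for $k=0$ with $u^0=v^0$. The case $k\ge1$ of (3.3) is discussed in Remark 4.5.

## 4 Main results

For an integer $N\ge1$, define

$$
(X^N,U^N):=\frac1N\sum_{k=1}^N(x^k,u^k),\qquad V_0:=\frac{|x^0-x|^2+|u^0-u|^2}{2},
$$

$$
R:=\sqrt{2V_0+Ne\delta^2}+N\gamma\delta,
$$

where $e=0$ in the case of (DPA). The number $V_0$ is denoted by $V(z^0-z)$ in [14].

**Theorem 4.1.** *Under Assumption 3.1, the iterates of* (PDA) *satisfy, for every $N\ge1$,*

$$
\mathcal L(X^N,u)-\mathcal L(x,U^N)\le\frac{R^2}{2N},\qquad \|AX^N-b\|^2\le\frac{4\|\Gamma^{-1}\|R^2}{N^2}.
$$

The proof is in Section 6.2. The companion result is proved in Section 6.3.

**Theorem 4.2.** *Under Assumption 3.1, the iterates of* (DPA) *satisfy, for every $N\ge1$,*

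$$
\mathcal L(X^N,u)-\mathcal L(x,U^N)\le\frac{R^2}{2N},\qquad \|AX^N-b\|^2\le\frac{\|\Gamma^{-1}\|R^2}{\alpha N}.
$$

**Remark 4.3 (The original bounds follow).** Let $0<\alpha\le1$. The bound on the Lagrangian gap in [14, Theorem 4.1] is

$$
B:=\frac{V_0}{N}+\frac{2N\gamma^2\delta^2}{\alpha}+\gamma\delta\sqrt{\frac{2V_0}{\alpha}}+\gamma\delta\sqrt{\frac{Ne\delta^2}{\alpha}}+\frac{e\delta^2}{2}.
$$

The six terms of its feasibility bound add up to $8\|\Gamma^{-1}\|B/\alpha+2\delta^2$. By subadditivity of the square root,

$$
\frac{R^2}{2N}=\frac{V_0}{N}+\frac{N\gamma^2\delta^2}{2}+\gamma\delta\sqrt{2V_0+Ne\delta^2}+\frac{e\delta^2}{2}\le B .
$$

Theorem 4.1 thus bounds the two gaps by $B$ and $8\|\Gamma^{-1}\|B/N$. This implies both original inequalities, and improves the second by a factor of at least $N/\alpha$.

The bounds in [14, Theorem 4.2] are

$$
B':=\frac{V_0}{N}+2N\gamma^2\delta^2+\gamma\delta\sqrt{2V_0}\qquad\text{and}\qquad\frac{4\|\Gamma^{-1}\|B'}{\alpha}+2\delta^2 .
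$$

They follow from Theorem 4.2, because $R^2/(2N)\le B'$ when $e=0$.

**Corollary 4.4 (Early stopping).** *Under Assumption 3.1, let $0<\delta\le c$ and $N=\lceil c/\delta\rceil$, and put $C:=\sqrt{2V_0+2c^2e}+2c\gamma$. Then both methods have Lagrangian gap at most $C^2\delta/(2c)$. Moreover,*

$$
\|AX^N-b\|^2\le\frac{4\|\Gamma^{-1}\|C^2}{c^2}\,\delta^2\ \text{ for (PDA)},\qquad
\|AX^N-b\|^2\le\frac{\|\Gamma^{-1}\|C^2}{\alpha c}\,\delta\ \text{ for (DPA)}.
$$

Indeed, $c\le N\delta\le2c$, so $R\le C$ and $1/N\le\delta/c$. For (PDA), the corresponding bound on the squared residual in [14, Corollary 4.4] is of order $\delta$.

**Remark 4.5 (The hypothesis on dual activations).** This remark concerns only (DPA). Assumption A4 of [14] is printed as $|T_iw-\bar u|\le|w-\bar u|$ for solutions $\bar u$ of the *noisy* dual problem. The proof there applies it to the *exact* dual solution $u$, which is (3.3). Both versions hold for projections, in the norm $|\cdot|$, onto dual constraints that do not depend on the data. These are the activations used in the experiments of [14].

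The printed version alone is not sufficient. Take $n=d=1$, $J=\|\cdot\|$, $A=1$, $b=0$, $b^\delta=\delta>0$ and $\Sigma=\Gamma=1/2$. The only noisy dual solution is $-1$, so the constant operator $T\equiv-1$ is allowed. Start every variable at $0$ and take $z=(0,0)$. Then $x^1=0$, $\bar v^1=-1-\delta/2$ and $x^2=\delta/4$. For $N=2$ the Lagrangian gap is $\delta/8$, which exceeds $B'=2\delta^2$ when $\delta<1/16$.

## 5 Conclusion and future work

The stability theorem of [14] follows from one classical inequality for multiplier methods, once the accumulated residual is taken as the dual variable. For (PDA), the argument also sharpens the feasibility bound and allows the limiting step size $\alpha=0$. It applies unchanged in Hilbert spaces, for bounded $A$ and bounded, self-adjoint, strongly positive preconditioners. It does rely on the dual update being affine. We leave open whether an equally short argument covers activations combined with the more general data terms of [9].

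## 6 Proofs

### 6.1 One step with exact data

**Lemma 6.1.** *Let $y\in\mathbb R^n$ and $w,s\in\mathbb R^d$. Set $y^+=\operatorname{prox}^\Sigma_J(y-\Sigma A^*s)$ and $w^+=w+r(y^+)$. Then*

$$
\begin{aligned}
2D(y^+)+|y^+-x|^2+|w^+-u|^2\le{}&|y-x|^2+|w-u|^2\\
&+|w^+-s|^2-|y^+-y|^2-|w-s|^2 .
\end{aligned}\tag{6.1}
$$

*In particular, if $\alpha\ge0$ and $s=w+r(y)$, then*

$$
2D(y^+)+|y^+-x|^2+|w^+-u|^2\le|y-x|^2+|w-u|^2-|r(y)|^2. \tag{6.2}
$$

*Proof.* The vector $\Sigma^{-1}(y-y^+)-A^*s$ is a subgradient of $J$ at $y^+$. Also $A(y^+-x)=Ay^+-b=\Gamma^{-1}(w^+-w)$. The subgradient inequality, tested at $x$, therefore gives

$$
D(y^+)\le\langle\Sigma^{-1}(y-y^+)\mid y^+-x\rangle+\langle u-s\mid\Gamma^{-1}(w^+-w)\rangle .
$$

Expanding squares shows that

$$
\begin{aligned}
2\langle\Sigma^{-1}(y-y^+)\mid y^+-x\rangle&=|y-x|^2-|y^+-x|^2-|y^+-y|^2,\\
2\langle u-s\mid\Gamma^{-1}(w^+-w)\rangle&=|w-u|^2-|w^+-u|^2+|w^+-s|^2-|w-s|^2 .
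\end{aligned}
$$

This proves (6.1). If $s=w+r(y)$, then $|w-s|=|r(y)|$, and $|w^+-s|=|r(y^+)-r(y)|\le|y^+-y|$ by (3.1). This gives (6.2). ∎

### 6.2 Proof of Theorem 4.1

*Change of variable.* For $k\ge0$, put

$$
w^k:=u^0+\sum_{j=1}^k\Gamma(Ax^j-b^\delta).
$$

Since $\bar p^0=p^0$, the extrapolations telescope to $\sum_{j=0}^k\bar p^j=p^k+\sum_{j=1}^kx^j$. Summing the dual updates of (PDA), and using the definition of $w^{k+1}$, we get

$$
u^{k+1}=(w^k+\xi)+r(p^k),\qquad w^{k+1}=(w^k+\xi)+r(x^{k+1}).
$$

So (6.2) applies with $y=p^k$, $w=w^k+\xi$ and $s=u^{k+1}$. Together with (3.2), it gives

$$
2D(x^{k+1})+|x^{k+1}-x|^2+|w^{k+1}-u|^2\le|x^k-x|^2+e\delta^2+\big(|w^k-u|+|\xi|\big)^2. \tag{6.3}
$$

*Induction.* For $0\le k\le N$, let

$$
E_k:=2\sum_{j=1}^kD(x^j)+|x^k-x|^2+|w^k-u|^2+(N-k)e\delta^2 .
$$

Every term is nonnegative, so $|w^k-u|\le\sqrt{E_k}$. For $k<N$, (6.3) yields

$$
E_{k+1}\le E_k+2|\xi|\,|w^k-u|+|\xi|^2\le\big(\sqrt{E_k}+|\xi|\big)^2 .
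$$

Since $E_0=2V_0+Ne\delta^2$, it follows that $\sqrt{E_N}\le\sqrt{E_0}+N|\xi|\le R$.

*The two gaps.* By Jensen's inequality, $2N\,D(X^N)\le E_N\le R^2$, which is the first bound. By the definition of $w^N$, we have $N\,r(X^N)=w^N-u^0-N\xi$. Hence

$$
N\,|r(X^N)|\le|w^N-u|+\big(|u^0-u|+N|\xi|\big)\le R+R .
$$

The last inequality in (3.1) now gives the second bound. ∎

### 6.3 Proof of Theorem 4.2

The activations now move the multiplier, so it no longer records the sum of the residuals. We use the term $|r(y)|^2$ in (6.2) instead.

Let $Q(y):=|y-x|^2-|r(y)|^2$. Since $r(x)=0$, (3.1) gives

$$
Q(y)\ge0,\qquad \alpha|r(y)|^2\le(1-\alpha)Q(y). \tag{6.4}
$$

For $k\ge1$, consider the sum of nonnegative terms

$$
F_k:=2\sum_{j=1}^kD(x^j)+\sum_{j=2}^k|r(x^j)|^2+Q(x^k)+|u^k-u|^2 .
$$

Apply (6.1) with $y=x^0$ and $w=s=v^0$, so that $w^+=u^1-\xi$ and $w^+-s=r(x^1)$. By (3.3),

$$
2D(x^1)+Q(x^1)+|u^1-\xi-u|^2\le2V_0. \tag{6.5}
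$$

Since $|u^1-u|\le|u^1-\xi-u|+|\xi|$, this gives $F_1\le(\sqrt{2V_0}+|\xi|)^2$.

For $k\ge1$, the updates of (DPA) read

$$
\bar v^k=(v^k+\xi)+r(x^k),\qquad u^{k+1}=(v^k+\xi)+r(x^{k+1}).
$$

Apply (6.2) with $y=x^k$, $w=v^k+\xi$ and $s=\bar v^k$, and use (3.3):

$$
2D(x^{k+1})+|r(x^{k+1})|^2+Q(x^{k+1})+|u^{k+1}-u|^2\le Q(x^k)+\big(|u^k-u|+|\xi|\big)^2 .
$$

As in Section 6.2, $F_{k+1}\le(\sqrt{F_k}+|\xi|)^2$. Therefore $\sqrt{F_N}\le\sqrt{2V_0}+N|\xi|\le R$, and Jensen's inequality gives $2N\,D(X^N)\le R^2$.

Finally, (6.4) and (6.5) give $|r(x^1)|^2\le\frac{1-\alpha}{\alpha}R^2$. Hence

$$
N\,|r(X^N)|^2\le\sum_{j=1}^N|r(x^j)|^2\le|r(x^1)|^2+F_N\le\frac{R^2}{\alpha},
$$

and (3.1) completes the proof. ∎
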